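# Lower Bounds for Hashing Shift-Invariant Kernels from Chains of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shift-invariant kernel $K$ always has random Fourier features, but it can be the collision probability of a hash family only if $1-K$ satisfies the triangle inequality. We study how far from hashable a kernel can be when this condition holds.

We construct kernels on $\mathbb R^m$ for which $1-K$ is a metric and every hash family distorts it by $\exp((\log m)^{\Omega(1)})$. On cyclic groups $\mathbb Z_N$ the bound is $\exp((\log\log N)^{\Omega(1)})$. Thus the Goemans–Linial conjecture for abelian groups is false even if one allows a loss of any power of $\log\log N$. If $1-K$ is only required to be within a factor $1+\epsilon$ of a metric, the distortion can be polynomial: $m^{\Omega(\epsilon)}$ and $(\log N)^{\Omega(\epsilon)}$, respectively.

## 1 Introduction

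There are two standard ways to map a kernel space into low dimension without looking at the data. Rahimi and Recht [18] sample Fourier features, which works for every continuous shift-invariant kernel. Andoni and Indyk [1], generalizing a second construction of [18], sample hash functions $h$ with $\Pr[h(x)=h(y)]\approx K(x,y)$. Hashing produces buckets as well as features, so one would like to know how much of the Fourier method's scope it covers.

One obstruction is immediate: $\Pr[h(x)\ne h(y)]$ satisfies the triangle inequality [7]. This excludes exact hashing of the Gaussian kernel, which [1] approximates only up to an additive constant. For kernels $e^{-\|x-y\|}$ defined by a norm there is no further obstruction, since positive definiteness forces the norm to embed in $L_1$ [5]. We ask what happens for general shift-invariant kernels, measuring a hash family by its relative error on $1-K$.

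On a finite abelian group this is a known question in another language. The function $1-K$ is then an invariant metric of negative type, and the best relative error is its distortion into $L_1$. Austin, Naor and Valette [2] asked whether this distortion is bounded. It would be nearly as useful to know that it is polylogarithmic in the dimension, or in the number of bits describing a point. We show that even this fails.

**Related work.** For general $N$-point metrics of negative type, boundedness was the Goemans–Linial conjecture, refuted by Khot and Vishnoi [12]. The worst case is now known to be $\Theta(\sqrt{\log N})$ [16, 6]. The lower bounds of [8, 16] come from the Heisenberg group and depend on its non-commutativity. On abelian groups of exponent $q$, the distortion of an invariant metric of negative type is $O(\log q)$ [2]. The published abelian lower bounds that we know of are constants, such as the integrality gap $16/15$ in [20].

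Metrics that are only equivalent to a negative definite function were studied, without invariance, in [13, 14]. On the hashing side, [9] studies relative error on $K$ rather than on $1-K$, and [11] gives exact hash families for $e^{-\|x-y\|_p}$ on bounded regions.

**Our contribution.** Call a kernel *$\kappa$-metric* if $1-K$ is within a factor $\kappa$ of an invariant metric. Formal definitions are in Section 2.1.

**Theorem 1.1.** *There is a constant $c>0$ with the following properties. For infinitely many $m$, some $1$-metric shift-invariant kernel on $\mathbb R^m$ has hashing distortion at least $\exp((\log m)^c)$. For infinitely many $N$, some $1$-metric shift-invariant kernel on $\mathbb Z_N$ has hashing distortion at least $\exp((\log\log N)^c)$.*

By linear programming duality and averaging over translations, the second bound also holds for the integrality gap of the Goemans–Linial relaxation of Sparsest Cut with circulant capacities and demands.

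**Theorem 1.2.** *For each $1<p<2$ there is a constant $\kappa_p$, with $\kappa_p=1+O(2-p)$ as $p\to2$, such that the following holds. For every large power of two $m$, some $\kappa_p$-metric shift-invariant kernel on $\mathbb R^m$ has hashing distortion*
$$\Omega_p\big(m^{1/p-1/2}/\sqrt{\log m}\big).$$
*The same bound holds on a cyclic group $\mathbb Z_N$ with $\log N=m^{O(1)}$.*

Thus a slack of $1+\epsilon$ permits distortion $(\log N)^{\Omega(\epsilon)}$, and a constant slack permits $m^{1/2-\epsilon}$. We do not obtain a polynomial bound with no slack, and our constant $c$ is small.

Both theorems come from one framework. We build a kernel that imitates a decreasing sequence of norms at successive scales, and show that hashing it yields a martingale representing all these norms at once. We then construct sequences that have no such martingale.

Several ingredients are borrowed. The passage to a martingale uses the smoothing idea of Bourgain's discretization theorem (see [10]). It is classical that inclusion of zonoids is weaker than the martingale order (see [15]); we need a large quantitative separation along a whole chain. Our use of products of linear forms to save dimension is in the spirit of the short code [4].

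## 2 Kernels from chains of norms

### 2.1 Definitions

A *shift-invariant kernel* on an abelian group is a real positive definite function $K$ with $K(0)=1$. On $\mathbb R^m$ we also require continuity.

**Definition 2.1.** *The kernel $K$ is* $\kappa$-metric *if $\varrho\le 1-K\le\kappa\varrho$ for some $\varrho$ such that $\varrho(x-y)$ is a metric. A distribution over hash functions has* distortion $D$ *for $K$ if, for some $\lambda>0$ and all $x,y$,*
$$\lambda\,(1-K(x-y))\le\Pr_h[h(x)\ne h(y)]\le D\lambda\,(1-K(x-y)).$$
*The* hashing distortion *of $K$ is the infimum of such $D$.*

On a finite set, $\Pr[h(x)\neq h(y)]$ is an $\ell_1$ metric. Conversely, every $\ell_1$ metric is proportional to the separation probability of a random cut. So on finite groups hashing distortion equals $L_1$ distortion.

We use two standard results. The first is Schoenberg's [19]: $\|x\|_p^p$ is (conditionally) negative definite on $L_p$ for $p\le2$. Moreover, if $A\geq 0$ is negative definite, then $e^{-A}$ is positive definite and $A^\beta$ is negative definite for $0<\beta\le1$.

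The second is the uniform convexity of $L_p$ for $1<p\le2$ [3]. For $0\le\theta\le1$,
$$\|(1-\theta)X+\theta Y\|^2\le(1-\theta)\|X\|^2+\theta\|Y\|^2-(p-1)\theta(1-\theta)\|X-Y\|^2.\tag{1}$$
This inequality passes to subspaces and quotients.

**Definition 2.2.** *Let $1<p<2$ and $L\ge\max\{m,\,n+1,\,\kappa,\,1/(p-1)\}$. A* $\kappa$-chain *of size $L$ is a sequence of norms $\nu_1\ge\dots\ge\nu_{n+1}$ on $\mathbb R^m$ such that, for each $j$:*

- *$(\mathbb R^m,\nu_j)$ is isometric to a subspace of a quotient of $L_p$;*
- *$\|x\|_\infty/L\le\nu_j(x)\le L\|x\|_\infty$;*
- *$\nu_j^p\le A_j\le\kappa\nu_j^p$ for some continuous negative definite function $A_j$.*

Our martingales run backwards. That is, $\xi_j$ is measurable with respect to $\mathcal F_j$, where $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$, and $\xi_{j+1}=\mathbb E[\xi_j\mid\mathcal F_{j+1}]$.

### 2.2 Martingales from hash functions

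**Lemma 2.3.** *Given a $\kappa$-chain of size $L$, there are $\kappa$-metric kernels on $\mathbb R^m$ and on some $\mathbb Z_N$ with $\log N\le L^{O(1)}$ that have the following property. If either has a hash family of distortion $D\le L$, then there is a martingale $\xi_1,\dots,\xi_{n+1}$ in $\mathbb R^m$ such that, for all $y\in\{0,\pm1\}^m$,*
$$\mathbb E|\xi_j\cdot y|\ge\nu_j(y)\quad(j\le n),\qquad \mathbb E|\xi_j\cdot y|\le C_0\kappa D\,\nu_j(y)\quad(j\le n+1).\tag{2}$$
*Here $C_0$ is a universal constant.*

*Proof.* Let $\Lambda=\lceil\exp(L^{C})\rceil$ for a large universal constant $C$, and put $W=\ln\Lambda$ and $r_j=\Lambda^{5j}$. The exponents in the error terms $L^{O(1)}$ below do not depend on $C$.

*Joining the norms.* For $r>0$ define a probability vector $\lambda(r)\in\mathbb R^{n+1}$ as follows. It is the $j$-th unit vector on $[r_j/\Lambda^2,\,r_j\Lambda^2]$, linear in $\ln r$ between these intervals, and constant before the first and after the last. Put
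$$\nu_{(r)}^p=\sum_j\lambda_j(r)\nu_j^p,\qquad \varphi(x)=\frac1{\Gamma(1-1/p)}\int_0^\infty\Big(1-e^{-\nu_{(r)}(x)^p/r^p}\Big)\,dr .$$
Each $\nu_{(r)}$ is a norm satisfying (1). If $\nu_{(r)}$ is replaced by a fixed norm, the integral returns that norm. Hence $\nu_{n+1}\le\varphi\le\nu_1$. Since $\nu_{(r)}$ decreases in $r$, a change of variable gives
$$\varphi(tx)\le t\,\varphi(x)\qquad(t\ge1).\tag{3}$$

Fix $\rho>0$ and a point $z$ with $\|z\|_\infty=s>0$. Write $\operatorname{Lip}$ for the local Lipschitz constant at $z$. Both $\nu_{(r)}^p(z)$ and $s\operatorname{Lip}\nu_{(r)}^p$ are at most $L^{O(1)}s^p$. The difference $\nu_{(r)}^p-\nu_{(\rho)}^p$ obeys the same bounds with an extra factor $|\ln(r/\rho)|/W$.

Put $u=r/s$. It follows that the difference of the integrands for $\varphi$ and $\nu_{(\rho)}$, and also $s$ times its Lipschitz constant, are at most
$$L^{O(1)}W^{-1}\,|\ln(r/\rho)|\,(u^{-p}+u^{-2p})\,e^{-(Lu)^{-p}} .$$
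Integrating, and using $1/(p-1)\le L$, we get
$$\frac{|\varphi(z)-\nu_{(\rho)}(z)|}{s}+\operatorname{Lip}(\varphi-\nu_{(\rho)})\le\frac{L^{O(1)}}{W}\big(1+|\ln(s/\rho)|\big).\tag{4}$$

We draw two conclusions. First, taking $\rho=s$ shows that $\varphi$ is $L^{O(1)}$-Lipschitz and that
$$\tfrac12\,t\nu_j(y)\le\varphi(ty)\le2t\nu_j(y)\qquad\text{for } y\in\{0,\pm1\}^m,\ t\in\{r_j/\Lambda,\ r_j\Lambda\}.\tag{5}$$
Second, on the cube $\|z\|_\infty\le L\rho$, the function $\varphi^2-\nu_{(\rho)}^2$ is $\delta\rho$-Lipschitz with respect to $\nu_{(\rho)}$, where $\delta=L^{O(1)}/W$.

*The triangle inequality.* Let $a=\varphi(x)\ge b=\varphi(y)>0$. Put $\rho=a+b$, $\theta=b/\rho$, $X=\rho x/a$ and $Y=\rho y/b$, so that $x+y=(1-\theta)X+\theta Y$. By (3) we have $\varphi(X),\varphi(Y)\le\rho$, so $X$ and $Y$ lie in the above cube. With $t=\nu_{(\rho)}(X-Y)$, inequality (1) gives
$$\varphi(x+y)^2\le\rho^2+\theta(1-\theta)\big(2\delta\rho t-(p-1)t^2\big)\le\rho^2(1+\alpha\theta),\qquad\alpha=\frac{\delta^2}{p-1}.$$
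Thus $\varphi(x+y)\le a+(1+\alpha)b$. By concavity,
$$\varphi(x+y)^{1-\alpha}\le a^{1-\alpha}+(1-\alpha^2)\,b\,a^{-\alpha}\le a^{1-\alpha}+b^{1-\alpha}.$$
So $\varphi^{1-\alpha}$ defines a metric. It is essential that $\alpha=L^{O(1)}/W^2$ is quadratic in $1/W$.

*The kernel on $\mathbb R^m$.* Define $\psi$ in the same way as $\varphi$, with $A_j$ in place of $\nu_j^p$. Then $\psi$ is negative definite and $\varphi\le\psi\le\kappa\varphi$. Put $\sigma=\Lambda^{5(n+2)}$ and
$$K=\exp(-\psi^{1-\alpha}/\sigma).$$
This kernel is $\kappa$-metric, as witnessed by $\varrho=1-\exp(-\varphi^{1-\alpha}/\sigma)$.

Let $\mathcal G=\mathbb Z^m\cap[-2r_{n+1},2r_{n+1}]^m$. On nonzero differences of points of $\mathcal G$ we have $1/\sigma\le\varphi\le\sigma$. Also $\alpha\ln\sigma\le L^{O(1)}/W\le\ln2$. Therefore, on these differences,
$$\Omega(\varphi)\le\sigma(1-K)\le O(\kappa\varphi).\tag{6}$$

*The kernel on $\mathbb Z_N$.* Choose distinct primes $q_1,\dots,q_m\in[\sigma^5,2\sigma^5]$ and let $\mathcal L=\bigoplus_i q_i\mathbb Z$. The group $\mathbb Z^m/\mathcal L$ is cyclic, and its order satisfies $\log N=O(mnW)$.

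For $\|x\|_\infty\ge L$ we have $K(x)\le\exp(-\sqrt{\|x\|_\infty/L}/\sigma)$. So the sum of $K$ over the integer points with $\|x\|_\infty\ge\sigma^5/2$ is at most $\tau=\sigma^{-3}$. The periodization
$$\tilde K(x)=\sum_{v\in\mathcal L}K(x+v)\Big/\sum_{v\in\mathcal L}K(v)$$
is therefore within $\tau$ of $\max_vK(x+v)$, and it is positive definite.

Put $K_N=(\tilde K+3\tau\mathbf 1_{\{0\}})/(1+3\tau)$. Then
$$(1+3\tau)(1-K_N(x))=\min_{v\in\mathcal L}\big(1-K(x+v)\big)+e(x),$$
where $e(0)=0$ and $2\tau\le e(x)\le4\tau$ otherwise. Such an $e$ defines a metric. Adding it to the quotient metric of $\varrho$ shows that $K_N$ is $\kappa$-metric. Also, (6) holds for $K_N$.

*The martingale.* By (6), a hash family of distortion $D$ for either kernel gives a map $F$ from $\mathcal G$ to a finite-dimensional $\ell_1$ with
$$\varphi(x-x')\le\|F(x)-F(x')\|_1\le O(\kappa D)\,\varphi(x-x').$$
Extend $F$ to the solid cube by multilinear interpolation. The extension is $L^{O(1)}$-Lipschitz. For integer differences $x-x'$, the upper bound persists, and the lower bound persists up to an additive $L^{O(1)}$.

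Let $U_1,\dots,U_{n+1}$ be independent, with $U_j$ uniform in $[-r_j,r_j]^m$. Put
$$F_j(x)=\mathbb E\,F(x+U_1+\dots+U_j),\qquad X_j=U_{j+1}+\dots+U_{n+1}.$$
All evaluations of $F$ below stay inside the cube. The Jacobians $F_j'(X_j)$ form a martingale.

Shifting $U_j$ by $z$ changes its law by at most $m\|z\|_\infty/r_j$ in total variation. Hence $F_j'$ is $(L^{O(1)}/r_j)$-Lipschitz. Comparing with the difference quotient at $t=r_j/\Lambda$ and using (5),
$$\|F_j'(X_j)y\|_1\le O(\kappa D)\,\nu_j(y)+L^{O(1)}/\Lambda .$$

For the lower bound, let $j\le n$ and $t=r_j\Lambda$. Since $\|F_j-F\|_1\le L^{O(1)}r_j$ pointwise,
$$\tfrac12\nu_j(y)\le\frac1t\int_0^t\|F_j'(X_j+sy)\,y\|_1\,ds+L^{O(1)}/\Lambda .$$
The sum $X_j$ contains $U_{j+1}$, so the shift by $sy$ changes its law by at most $m/\Lambda$. Hence
$$\mathbb E\|F_j'(X_j)y\|_1\ge\tfrac12\nu_j(y)-L^{O(1)}/\Lambda.$$
For $y\neq0$, both error terms are below $\nu_j(y)/4$. Choose one row index uniformly at random, and let $\xi_j$ be that row of $F_j'(X_j)$ multiplied by four times the number of rows. This gives (2). □

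The next lemma limits how much a martingale can move, in terms of its $\ell_1$ mass.

**Lemma 2.4.** *Let $(\xi_j)$ be a martingale in $\mathbb R^m$ with $0<T=\mathbb E\|\xi_1\|_1<\infty$. There is a change of measure, with expectation $\mathbb E'$, and an $\mathbb E'$-martingale $\pi_j=(\pi_j^+,\pi_j^-)$ of probability distributions on $[m]\times\{+,-\}$ such that, for $\zeta_j=\pi_j^+-\pi_j^-$ and all $y$,*
$$\mathbb E|\xi_j\cdot y|=T\,\mathbb E'|\zeta_j\cdot y|,\qquad \sum_{j=1}^n\mathbb E'\,\mathrm{KL}(\pi_j\,\|\,\pi_{j+1})\le\ln(2m).$$

*Proof.* Write $\mathbb E[(\xi_1^+,\xi_1^-)\mid\mathcal F_j]=Z_j\pi_j$, where $Z_j$ is the total mass, and reweight the measure by $Z_1/T$. The martingale property and the first identity follow from $\mathbb E[Z_1\mid\mathcal F_j]=Z_j$ and $\xi_j=Z_j\zeta_j$. The $j$-th expected divergence is the expected entropy of $\pi_{j+1}$ minus that of $\pi_j$, so the sum telescopes. □

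### 2.3 Two chains with no good martingale

We now view $\mathbb R^m$ as the functions on an $m$-point set $\Omega$. The norm $\|f\|_p$ is taken with respect to the uniform probability measure.

**Walsh chain.** Let $\chi_1,\dots,\chi_m$ be the Walsh functions in Paley's order, and let $n=m$. Let $E_j$ be the span of $\chi_1,\dots,\chi_{j-1}$, and let $P_j$ be the orthogonal projection onto $E_j^\perp$.

Paley's theorem [17] states that $\|P_j\|_{p\to p}\le C_p$ for $1<p<\infty$, uniformly in $j$ and $m$. Interpolating between $p=3/2$ and $p=2$ gives $C_p=1+O(2-p)$. Define
$$\nu_j(f)^p=\operatorname{dist}_p(f,E_j)^p+m^{-2p}\|f\|_p^p,\qquad A_j(f)=\|P_jf\|_p^p+m^{-2p}\|f\|_p^p .$$
For large $m$, this is a $\kappa_p$-chain of size $m^3$ with $\kappa_p=C_p^p$.

*Proof of Theorem 1.2.* We may assume $D\le\sqrt m$. Apply Lemmas 2.3 and 2.4. Using (2) on the indicators of points gives $T\le2C_0\kappa_pD\,m^{1-1/p}$.

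We have $\nu_j(\chi_j)\ge1$ and $\nu_{j+1}(\chi_j)=m^{-2}$. So (2) and Pinsker's inequality give
$$\tfrac12\le T\,\mathbb E'|(\zeta_j-\zeta_{j+1})\cdot\chi_j|\le T\sqrt{2\,\mathbb E'\,\mathrm{KL}(\pi_j\,\|\,\pi_{j+1})}.$$
Squaring and summing over $j$ yields $m\le8T^2\ln(2m)$, which proves the theorem. □

**Tree chain.** For Theorem 1.1 we need subspaces of $L_p$ whose norms decrease exactly. Our source of such inequalities is that $z\mapsto\|f-f(\cdot+z)\|_p^p$ is negative definite. Its average over a random shift $z$ can only decrease when the Fourier coefficients of the law of $z$ increase.

Imposing a linear constraint on $z$ can therefore remove a direction from the norm while barely changing the norm of a point indicator. We arrange many such constraints on a tree. The law of the shifts will retain little information about which constraints were imposed, and this keeps the dimension small.

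Fix a large constant $k$, on which all $O(\cdot)$ terms may now depend. Put
$$\eta=2^{-k},\qquad g=\lfloor k/11\rfloor,\qquad d=g/\eta .$$
Take the ordered complete $d$-ary tree of depth $H$, with leaves numbered $1,\dots,n=d^H$ from left to right. The words *node* and *ancestor* exclude the root.

Each node $u$ carries a string $b_u\in\{0,1\}^k$. It is *open* if $b_u$ is all ones, and *closed* otherwise. Start with independent uniform strings and visit the nodes in post-order. When visiting $v$, if $v$ and all its ancestors are open, replace $b_v$ by a uniformly random closed string. Let $G_j(b)$ be the density, relative to the uniform distribution, of the configuration just before leaf $j$ is visited. Let $G_{n+1}$ be the final density.

Let $M$ be an integer, and put
$$\Omega=\big((\mathbb F_2^M)^{\otimes k}\big)^H,\qquad m=|\Omega|=2^{HM^k},\qquad p=1+1/\log_2m .$$
Choose vectors $\gamma_{u,1},\dots,\gamma_{u,k}\in\mathbb F_2^M$ for each node $u$. A node $u$ of depth $\ell$ then gives a linear form on $\Omega$,
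$$c_u(w)=\langle\gamma_{u,1}\otimes\dots\otimes\gamma_{u,k},\,w_\ell\rangle .$$

A *seed* $s$ consists of blocks $s_{\ell,i}\in\mathbb F_2^M$, for $\ell\le H$ and $i\le k$. It determines:

- a configuration $b(s)$, by $b_{u,i}=\langle\gamma_{u,i},s_{\ell,i}\rangle$ for $u$ of depth $\ell$;
- shifts $z_1,\dots,z_H\in\Omega$, where $z_\ell$ equals $s_{\ell,1}\otimes\dots\otimes s_{\ell,k}$ in position $\ell$ and is zero elsewhere.

Thus $c_u(z_\ell)=1$ exactly when $u$ has depth $\ell$ and is open in $b(s)$. With $\partial_zf=(f-f(\cdot+z))/2$ and $s$ uniform, define
$$\Psi_f(s)=\|\partial_{z_1}\cdots\partial_{z_H}f\|_p^p,\qquad A_j'(f)=\mathbb E_s\big[G_j(b(s))\,\Psi_f(s)\big].$$

Fix a leaf $j$, with path $v_1,\dots,v_H$ from the root.

- A *$j$-box* is an assignment of values to the forms $c_u$, where $u$ ranges over the left siblings of $v_1,\dots,v_H$.
- A *$j$-cell* also assigns values to $c_{v_1},\dots,c_{v_H}$. So a box consists of $2^H$ cells.
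- Two cells of a box are *adjacent* if they differ in one value.

We identify boxes and cells with the corresponding subsets of $\Omega$, which may be empty. For signs $\omega$ indexed by the $j$-boxes, put
$$y_{j,\omega}(w)=\omega_{\mathrm{box}(w)}\,(-1)^{c_{v_1}(w)+\dots+c_{v_H}(w)} .$$

The next two lemmas are proved in the appendix.

**Lemma 2.5.** *Let $H$ be large and $\epsilon=n^{-10}$. There are $M=\Theta(H)$ and vectors $\gamma_{u,i}$ such that, for all $j\le n$:*

*(a) $A'_1(f)\le\|f\|_p^p$ and $A'_{j+1}(f)\le A_j'(f)+\epsilon\|f\|_p^p$ for every $f$;*

*(b) $A'_{j+1}(\mathbf 1_C)=0$ for every $j$-cell $C$, and $A'_j(\mathbf 1_{C\cup C'})=0$ for adjacent $j$-cells $C,C'$;*

*(c) $A_j'(y_{j,\omega})\ge\eta^H/2$ for every $\omega$.*

Each $A_j'$ is the $p$-th power of the $L_p$ norm of a linear image of $f$. By (a), the formula
$$\nu_j(f)^p=A_j'(f)+(n+2-j)\,\epsilon\,\|f\|_p^p\tag{7}$$
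therefore defines a $1$-chain of size $m^2$.

**Lemma 2.6.** *If $k$ is a sufficiently large constant and $H$ is large, then no martingale satisfies (2) for the chain (7) with $D\le2^H$.*

*Proof of Theorem 1.1.* By Lemmas 2.3 and 2.6, both kernels obtained from (7) have hashing distortion at least $2^H$. We have $\log m=O(H^{k+1})$ and $\log\log N=O(\log m)$. Any $c<1/(k+1)$ works. □

## A Proofs of the lemmas from Section 2.3

*Proof of Lemma 2.5.* Let $a_u=\prod_ib_{u,i}$ be the indicator that $u$ is open.

*Part (b).* This part holds for every choice of the $\gamma_{u,i}$. A closed node never becomes open. So in any configuration that can occur at time $j$ or $j+1$, if $v_1,\dots,v_{\ell-1}$ are open, then all left siblings of $v_\ell$ are closed. There are two cases.

- Some node of the path is closed, and $v_\ell$ is the first such node. Then $z_\ell$ preserves every $j$-cell, so $\Psi_f(s)=0$ whenever $f$ is constant on cells.
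- The whole path is open. Then each $z_\ell$ preserves boxes and flips only $c_{v_\ell}$ among the forms of the path. So $\Psi_f(s)=0$ for $f=\mathbf 1_{C\cup C'}$, and $\Psi_f(s)=1$ for $f=y_{j,\omega}$.

The second case cannot occur at time $j+1$, because leaf $j$ has been visited. This proves (b), and also shows that
$$A'_j(y_{j,\omega})=\mathbb E_s\,J_j(b(s)),\qquad\text{where } J_j=G_j\prod_\ell a_{v_\ell}.\tag{8}$$

*The densities.* Condition on all ancestors of $u$ being open. Let $Q_u$ be the density of the strings in the subtree of $u$ just after $u$ is visited. Let $R_u$ be the product of $Q_{u'}$ over the children $u'$ of $u$, with $R_u=1$ at a leaf. Splitting according to whether $u$ started open gives
$$Q_u=(1-a_u)\Big(1+\frac{\eta}{1-\eta}R_u\Big).$$

For a node $v$, let $Y_v$ be the product of $R_v$, of $a_u$ over the ancestors $u$ of $v$, and of $Q_u$ over the left siblings $u$ of $v$ and of its ancestors. These factors involve disjoint sets of variables, none of which contains $b_v$. For a leaf, $J_j=Y_ja_j$.

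The visit to $v$ removes the mass $Y_va_v$ and adds $Y_v\,\eta(1-a_v)/(1-\eta)$. By telescoping, the change in density is
$$Y_v\,\frac{\eta-a_v}{1-\eta}=\sum_{i=1}^k\Delta_{v,i},\qquad \Delta_{v,i}=\frac{2^{-i}}{1-\eta}\,Y_v\,(-1)^{b_{v,i}}\prod_{i'>i}b_{v,i'} .$$

*A Fourier estimate.* Let $q=2-1/k$. For a function $F$ of the bits, write $[F]=\sum_S|\widehat F(S)|^q$. This quantity is multiplicative over functions of disjoint variables. We have $[a_u]=2^k\eta^q=2\eta$ and $[1-a_u]\le1+2\eta$. If $[R_u]\le2^k$, then
$$[Q_u]\le(1+2\eta)(1-\eta)^{-2}\big(1+2\eta^2[R_u]\big)\le e^{7\eta}.$$
Since $e^{7\eta d}=e^{7g}\le2^k$, induction from the leaves gives both bounds at every node. Consequently,
$$[\Delta_{v,i}],\ [J_j]\ \le\ B:=2^{k(H+1)}.\tag{9}$$

*Part (a).* The bound on $A_1'$ holds because $G_1=1$ and $0\le\Psi_f\le\|f\|_p^p$. For the second bound, choose all $\gamma_{u,i}$ independently and uniformly.

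Fix $\Delta=\Delta_{v,i}$, with $v$ of depth $\ell$. Expand it in the bits $b_{u,i}$ with $u$ of depth $\ell$:
$$\Delta=\sum_St_S\,\chi_S ,$$
where $\chi_S$ is a character and $t_S$ is a function of the remaining bits.

We claim that $t_S\ge0$ and $t_\emptyset=0$. Indeed, $Y_v$ is a polynomial with nonnegative coefficients in the functions $1-a_u$ and in the functions $a_u$ of depth less than $\ell$. Once the remaining bits are fixed, each of these is a nonnegative constant or equals $(1+(-1)^{b_{u,i}})/2$. Finally, every term of $\Delta$ contains $(-1)^{b_{v,i}}$ exactly once.

By Jensen's inequality, Parseval's identity and (9), for uniform remaining bits,
$$\mathbb E\sum_St_S^q\le\sum_S(\mathbb E\,t_S^2)^{q/2}\le[\Delta]\le B.\tag{10}$$

Fix all seed blocks except $s_{\ell,i}$. This fixes the coefficients $t_S$. The shift $z_\ell$ is linear in $s_{\ell,i}$, so $\Psi_f$ is negative definite in $s_{\ell,i}$. Hence its nontrivial Fourier coefficients are nonpositive. The character $\chi_S$ becomes the character with frequency $\gamma_S=\sum_{u\in S}\gamma_{u,i}$. So the term $t_S\chi_S$ contributes a nonpositive amount to $\mathbb E_s[\Delta\Psi_f]$ unless $\gamma_S=0$.

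For a threshold $\tau>0$, let $\Delta^{\le}=\sum_{t_S\le\tau}t_S\chi_S$. Note that $\Psi_f$ vanishes if any seed block is zero. Therefore $\mathbb E_s[\Delta\Psi_f]\le\mathrm{Err}\cdot\|f\|_p^p$ for all $f$ simultaneously, where
$$\mathrm{Err}=\mathbb E_s\Big[\mathbf 1_{\text{other blocks nonzero}}\Big(\sum_{t_S>\tau}t_S\mathbf 1_{\gamma_S=0}+|\Delta^{\le}|\,\mathbf 1_{s_{\ell,i}\ne0}\Big)\Big].$$

Now average over the $\gamma$'s with $s$ fixed. The bits coming from nonzero blocks are independent and uniform. For $S\neq\emptyset$, the event $\gamma_S=0$ has probability $2^{-M}$ and is independent of $t_S$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E_\gamma\,\mathrm{Err}\le2^{-M}\tau^{1-q}B+(\tau^{2-q}B)^{1/2}.$$
There are at most $2nk$ pairs $(v,i)$. Take $\tau=2^{-C_1H}$ and then $M=C_2H$, with $C_1$ and $C_2$ large constants. By Markov's inequality, the sum of all the errors is at most $\epsilon$ with probability at least $0.9$. This gives (a).

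*Part (c).* Under uniform bits, $J_j$ has mean $\eta^H$, and by (9) its second moment is at most $B^2$.

Consider seeds with no zero block. If two such seeds differ in every block, their configurations are independent and uniform over the choice of the $\gamma$'s. So the average of $J_j(b(s))$ over these seeds has mean $\eta^H$ and variance at most $HkB^2/(2^M-1)$. They form at least a $1-Hk2^{-M}$ fraction of all seeds, and $J_j\ge0$.

For large $C_2$, Chebyshev's inequality and (8) give (c) for all $j$ with probability at least $0.9$. □

*Proof of Lemma 2.6.* Suppose that such a martingale exists, and apply Lemma 2.4. For $C\subseteq\Omega$, write $\zeta_j(C)=\zeta_j\cdot\mathbf 1_C$ and $\pi_j(C)=\pi_j^+(C)+\pi_j^-(C)$.

Our choice of $p$ gives $\|\mathbf 1_C\|_p\le2|C|/m$. Hence (2), applied to indicators of points, gives $T\le4C_0D$. By Lemma 2.5(c),
$$T\,\mathbb E'|\zeta_j\cdot y_{j,\omega}|\ge\eta^H/2 .\tag{11}$$
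In particular, $T\ge1/(2n)$.

If $A_j'(\mathbf 1_C)=0$, then $\nu_j(\mathbf 1_C)\le2\sqrt{(n+1)\epsilon}\,|C|/m$. Each point lies in $H$ adjacent pairs of cells. So for large $H$, Lemma 2.5(b) gives
$$T\,\mathbb E'\sum_{j\text{-cells }C}|\zeta_{j+1}(C)|\le n^{-4},\qquad T\,\mathbb E'\sum_{\text{adjacent }j\text{-cells }\{C,C'\}}|\zeta_j(C\cup C')|\le Hn^{-4}.\tag{12}$$

We bound the left side of (11) using the two quantities
$$I_j=\sum_{j\text{-cells }C}\frac{\zeta_j(C)^2}{\pi_j(C)},\qquad \mu_j=\max_{j\text{-boxes }X}\ \min_{\text{cells }C\text{ of }X}\pi_j(C),$$
with the convention $0/0=0$.

For a box $X$, let $\beta_X$ be the alternating sum of $\zeta_j$ over its cells, so that $\zeta_j\cdot y_{j,\omega}=\sum_X\omega_X\beta_X$. Let $C_X$ be its cell of least $\pi_j$-mass. Let $e_X$ be the sum of $|\zeta_j(C\cup C')|$ over its adjacent pairs. Walking from $C_X$ to any other cell shows that
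$$|\beta_X|\le2^H\big(|\zeta_j(C_X)|+e_X\big).$$
Also $\sum_X\zeta_j(C_X)^2\le\mu_jI_j$. Averaging (11) over random signs $\omega$ and using (12),
$$\eta^H/2\le T\,\mathbb E'\|\beta\|_2\le2^H\,T\,\mathbb E'\sqrt{\mu_jI_j}+2^HHn^{-4}.$$
The last term is at most $\eta^H/4$. Summing over $j$ and using $n\eta^H=g^H$, we obtain
$$\frac{g^H}{4}\le2^H\,T\,\Big(\sum_j\mathbb E'\mu_j\Big)^{1/2}\Big(\sum_j\mathbb E'I_j\Big)^{1/2}.\tag{13}$$

*The sum of the $I_j$.* For nonnegative $a,b,a',b'$,
$$\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2\le6\Big[(\sqrt a-\sqrt{a'})^2+(\sqrt b-\sqrt{b'})^2+|a'-b'|\Big].$$
Apply this with $a,b=\pi_j^\pm(C)$ and $a',b'=\pi_{j+1}^\pm(C)$, and sum over the cells. The squared Hellinger distance is at most the KL divergence, and merging outcomes does not increase it. Lemma 2.4 and (12) then give
$$\sum_j\mathbb E'I_j\le6\big(\ln(2m)+1\big).\tag{14}$$

*The sum of the $\mu_j$.* Let $r=1+1/\ln d$. We define $v$-boxes and $v$-cells for every node $v$, using the path to $v$ as we did for leaves. Let $s(v)$ be the first leaf below $v$, and let $t(v)$ be the last leaf below $v$ plus one.

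Going down the tree, we choose a family $\mathcal S_v$ containing one cell of each $v$-box. At the root take $\{\Omega\}$. Suppose $\mathcal S_v$ has been chosen, and let $u_1,\dots,u_d$ be the children of $v$. Put $t_0=s(v)$ and $t_i=t(u_i)$, so that $s(u_i)=t_{i-1}$.

Let $\mathcal P_i$ be obtained by splitting the members of $\mathcal S_v$ according to $c_{u_1},\dots,c_{u_i}$. Each member of $\mathcal P_{i-1}$ has two halves in $\mathcal P_i$. Put the half with the smaller $\pi_{t_i}$-mass into $\mathcal S_{u_i}$. By induction, $\mathcal S_v$ is $\mathcal F_{t(v)}$-measurable. Define
$$\Phi(v)=\mathbb E'\sum_{C\in\mathcal S_v}\pi_{s(v)}(C)^r,\qquad \Pi_i=\mathbb E'\sum_{C\in\mathcal P_i}\pi_{t_i}(C)^r .$$
Note that $\Pi_0=\Phi(v)$.

Condition on $\mathcal F_{t_i}$ and consider one member of $\mathcal P_{i-1}$. Let $x$ and $y$ be the $\pi_{t_{i-1}}$-masses of its chosen and unchosen halves. Their conditional means $\bar x\le\bar y$ are their $\pi_{t_i}$-masses. This member contributes
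$$\Delta=\mathbb E'\big[(x+y)^r\mid\mathcal F_{t_i}\big]-\bar x^r-\bar y^r$$
to $\Pi_{i-1}-\Pi_i$. We bound $\Delta$ from below in two ways. By Jensen's inequality,
$$\Delta\ge(\bar x+\bar y)^r-\bar x^r-\bar y^r\ge(2^r-2)\,\bar x^r\ge(r-1)\,\bar x^r .$$
Since $(x+y)^r\ge x^r+y^r$, we also have $\Delta\ge\mathbb E'[x^r\mid\mathcal F_{t_i}]-\bar x^r$. Together these give
$$\mathbb E'[x^r\mid\mathcal F_{t_i}]\le(1+\ln d)\,\Delta .$$

Summing over the members of $\mathcal P_{i-1}$ and then over $i$ yields $\sum_i\Phi(u_i)\le(1+\ln d)\,\Phi(v)$. Since $\Phi=1$ at the root, the sum of $\Phi$ over the leaves is at most $(1+\ln d)^H$. At a leaf, $\mathbb E'\mu_j^r\le\Phi(j)$. By Hölder's inequality,
$$\sum_j\mathbb E'\mu_j\le n^{1-1/r}(1+\ln d)^{H/r}\le\big(e(1+\ln d)\big)^H\le(ek)^H,\tag{15}$$
where the last step holds for large $k$.

Finally, choose $k$ so large that $g\ge8\sqrt{ek}$. Substituting (14) and (15) into (13) gives
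$$T\ge\Omega\big(4^H/\sqrt{\ln(2m)}\big).$$
Since $\ln m=H^{O(1)}$, this contradicts $T\le4C_0\,2^H$ for large $H$. □
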